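# Consistency of Group Policy Gradient by Summing over Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Group Policy Gradient (GPG) estimator of Chen, Zhang, Zhong and Antonova is consistent for every countable binning of the state space. The original proof shows that the group-estimated baseline converges. We use only that it is bounded: in each bin it multiplies an average of independent, mean-zero scores, and these averages are small. The proof covers the full statement, drops the assumption that every bin has positive visit probability, and gives an explicit error bound at every group size.

## 1 Introduction

Policy gradient methods [1] commonly subtract a baseline from sampled returns to reduce variance. Proximal Policy Optimization (PPO) [2] learns this baseline with a critic, while Group Relative Policy Optimization (GRPO) [3] uses the mean reward of a group of trajectories. GPG, introduced by Chen et al. [4], carries the second approach to general Markov Decision Processes (MDPs) by sorting states into bins and subtracting one group mean per bin.

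The main theorem of [4, Prop 2] says that the GPG estimator converges in probability to the policy gradient as the group grows. There are two obstacles: the baseline couples the trajectories, and there may be infinitely many bins. Chen et al. approach both by comparing the estimated baseline with a population baseline. This note shows that the comparison is unnecessary.

- We write the GPG estimator as the REINFORCE estimator minus a combination of mean-zero iid averages with bounded coefficients.
- We deduce consistency from the variance of an iid average and dominated convergence for a series. No result of [4] is used.
- We obtain a finite-sample bound that holds for any bounded baseline that is constant on bins, however it depends on the group.

## 2 Background

### 2.1 Notations and Conventions

Consider an undiscounted MDP with $T$ steps, whose states record the timestep. At step $t$ the agent draws $a_t\sim\pi_\theta(\cdot|s_t)$ and receives $r_t=r(s_t,a_t,s_{t+1})$. The parameter $\theta$ lies in an open subset of $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. The mass function or density $\pi_\theta(a|s)$ is positive on the available actions and differentiable in $\theta$. The return, objective and score are
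$$R_t=\sum_{k=t}^T r_k,\qquad \eta(\theta)=\mathbb E_{\pi_\theta}[R_1],\qquad \psi_t=\nabla_\theta\log\pi_\theta(a_t|s_t).$$
We assume the two boundedness conditions of [4, Appendix A]:
$$\sup_{\theta,s,a}\|\nabla_\theta\log\pi_\theta(a|s)\|\le C<\infty,\qquad |r_t|\le r_{\max}<\infty.\tag{1}$$
Put $M=Tr_{\max}$, so that $|R_t|\le M$. A superscript $n$ refers to the $n$th trajectory of a group.

### 2.2 Advantage Estimation and Baselines

We need the two classical identities behind REINFORCE [1]. Both concern a single trajectory, and Appendix B derives them from (1).

**Prop 1.** *Under $\pi_\theta$, we have $\mathbb E[\psi_t\mid s_t]=0$ for every $t$, and $\mathbb E\big[\sum_{t=1}^T R_t\psi_t\big]=\nabla_\theta\eta(\theta)$.*

### 2.3 Group Policy Gradient

Fix a measurable binning function $f$ from the states to a countable set $\mathcal B$, and sample $N$ iid trajectories under $\pi_{\theta_{\rm old}}$. Each trajectory that visits a bin $x$ contributes to it the return from its first visit. Let $\hat\beta_N(x)$ be the mean of these contributions, or $0$ if there are none. GPG uses the advantages
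$$\hat A_t^n=R_t^n-\hat\beta_N(f(s_t^n))\tag{2}$$
in the PPO objective with clipping parameter $\epsilon>0$:
$$\mathcal L_N(\theta)=\frac1N\sum_{n=1}^N\sum_{t=1}^T\min\Big\{\hat A_t^n w_t^n,\ \hat A_t^n\operatorname{clip}(w_t^n,1-\epsilon,1+\epsilon)\Big\},\qquad w_t^n=\frac{\pi_\theta(a_t^n|s_t^n)}{\pi_{\theta_{\rm old}}(a_t^n|s_t^n)}.\tag{3}$$
The sample, and hence each advantage, is held fixed when differentiating in $\theta$.

### 2.4 Other Analyses of Estimated Baselines

The only earlier proof of the countable-bin theorem that we know is the one in [4]. For one group mean per prompt, which corresponds to a single bin, finer results are available. Zhou et al. [5] analyze the gradient estimator as a U-statistic, and Han and Hu [6] analyze it as a sample covariance.

The ingredients of our proof are known. Greensmith et al. [7] treat baselines as control variates. It is a standard observation that an estimated coefficient does no harm to consistency when it multiplies a control whose average tends to zero. Glynn and Szechtman [8] develop limit theory for estimated coefficients, and Portier and Segers [9] allow a growing number of controls. The closest argument we know in reinforcement learning is that of Rauber et al. [10, Theorem C.1], who factor a weighted baseline term into finitely many vanishing averages and convergent multipliers. To sum over infinitely many bins, we borrow the minimum of a first-moment and a second-moment bound from work on empirical distributions [11, 12]. Our contribution is to notice that these devices together prove the theorem of [4].

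## 3 Consistency of Group Policy Gradient

### 3.1 The Regrouping Method

Define the REINFORCE estimator, and the average score in bin $x$ at time $t$, by
$$G_N=\frac1N\sum_{n=1}^N\sum_{t=1}^T R_t^n\psi_t^n,\qquad Z_N(t,x)=\frac1N\sum_{n=1}^N\mathbf 1\{f(s_t^n)=x\}\,\psi_t^n.$$
The baseline is constant on each bin, so collecting terms by bin gives
$$\frac1N\sum_{n=1}^N\sum_{t=1}^T\hat A_t^n\psi_t^n=G_N-\sum_{t=1}^T\sum_{x\in\mathcal B}\hat\beta_N(x)\,Z_N(t,x).\tag{4}$$
The last sum has at most $NT$ nonzero terms. Both $G_N$ and $Z_N(t,x)$ are ordinary iid averages. The trajectories are coupled only through the coefficients $\hat\beta_N(x)$, which always lie in $[-M,M]$.

**Relation to the Original Proof:** The proof in [4] introduces a population bin value $\beta$ and reduces to one trajectory by symmetry. It then separates the error $|\hat\beta_N(x)-\beta(x)|$ from the event that this trajectory is in bin $x$. Next it shows that all bin counts diverge, applies the strong law to the first-visit returns, and passes to expectations. Finally it truncates to finitely many bins. Of these steps, only the last has a counterpart here, as dominated convergence for a series.

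The separation step is delicate. It replaces conditioning on a given trajectory being in $x$ by conditioning on $x$ being nonempty, and these are not the same. Take $T=1$, $N=2$, two equally likely bins and independent fair $\pm1$ rewards. The two conditional mean errors are then $3/4$ and $5/6$. Starting from (4), we never need the distribution of $\hat\beta_N$.

### 3.2 Theoretical Guarantees

The following is [4, Prop 2], with an added error bound and without the hypothesis that every bin has positive visit probability. Write $p_t(x)=\mathbb P(f(s_t)=x)$ under $\pi_{\theta_{\rm old}}$.

**Prop 2.** *Assume (1), and let $f$ be any countably-valued binning function. At $\theta=\theta_{\rm old}$ the following hold.*

**(i)** *The GPG estimator satisfies*
$$\nabla_\theta\mathcal L_N=\nabla_\theta\Big[\frac1N\sum_{n=1}^N\sum_{t=1}^T\hat A_t^n w_t^n\Big]=\frac1N\sum_{n=1}^N\sum_{t=1}^T\hat A_t^n\psi_t^n.\tag{5}$$

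**(ii)** *For every $N\ge1$,*
$$\mathbb E\|\nabla_\theta\mathcal L_N-\nabla_\theta\eta\|\le\frac{CMT}{\sqrt N}+CM\sum_{t=1}^T\sum_{x\in\mathcal B}\min\Big\{p_t(x),\sqrt{p_t(x)/N}\Big\}.\tag{6}$$
*The right side tends to $0$ as $N\to\infty$. In particular, $\nabla_\theta\mathcal L_N\to\nabla_\theta\eta$ in probability.*

**Proof Sketch:** Part (i) holds because clipping is inactive near $\theta_{\rm old}$. For (ii), bound each coefficient in (4) by $M$. The expected norm of $Z_N(t,x)$ is at most $Cp_t(x)$ by the triangle inequality, and at most $C\sqrt{p_t(x)/N}$ because its summands have mean zero. The first bound is summable over bins and the second tends to zero. Appendix A gives every step.

**Corollary (GRPO):** The corollary of [4] follows as it does there. The GRPO estimator is $\nabla_\theta\mathcal L_N/\hat\sigma_N$ with a single bin, where $\hat\sigma_N$ is the empirical standard deviation of $R_1^1,\dots,R_1^N$. Set it to $0$ when $\hat\sigma_N=0$. The law of large numbers for $R_1$ and its square gives $\hat\sigma_N\to\operatorname{std}(R_1)$ in probability. If $\operatorname{std}(R_1)>0$, Slutsky's lemma shows that the estimator converges in probability to $\nabla_\theta\eta/\operatorname{std}(R_1)$.

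**Corollary (Rate):** Suppose at most $K$ bins have positive probability at each timestep. Cauchy–Schwarz gives $\sum_x\sqrt{p_t(x)}\le\sqrt K$, so
$$\mathbb E\|\nabla_\theta\mathcal L_N-\nabla_\theta\eta\|\le CT^2r_{\max}\,\frac{1+\sqrt K}{\sqrt N}.$$
For time-based binning, used in the main experiments of [4], we have $K=1$.

**Remark:** The proof uses only $|\hat\beta_N(x)|\le M$, so (6) also holds for every-visit means or medians. For the same reason, (6) does not measure the variance reduction of a good baseline. Countability cannot simply be dropped. If every $s_t$ has an atomless law on a Euclidean space and $f(s)=s$, then almost surely each sampled state is alone in its bin. All advantages then vanish, whatever the true gradient is.

## 4 Conclusion

GPG is consistent because the scores in each bin average to zero and the baseline multiplying them is bounded. Summing over bins before taking norms preserves this cancellation. It removes the need to analyze the baseline as an estimator, and it yields an error bound in terms of the group size and the bin probabilities.

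## A Proof of Prop 2

**Technical Conditions:** We use only the setting of Section 2.1, including the bounds (1).

**Proof of (i):** The finitely many ratios $w_t^n$ are continuous in $\theta$ and equal $1$ at $\theta_{\rm old}$. So they all lie in $(1-\epsilon,1+\epsilon)$ on some neighborhood of $\theta_{\rm old}$. There the two arguments of each minimum in (3) agree, which gives the first equality of (5). The second holds because $\nabla_\theta w_t^n=\psi_t^n$ at $\theta_{\rm old}$.

**Proof of (ii):** Each $\hat\beta_N(x)$ is a mean of returns or is zero, so $|\hat\beta_N(x)|\le M$. By (4) and (5), every sample satisfies
$$\|\nabla_\theta\mathcal L_N-\nabla_\theta\eta\|\le\|G_N-\nabla_\theta\eta\|+M\sum_{t=1}^T\sum_{x\in\mathcal B}\|Z_N(t,x)\|.\tag{7}$$
If $\bar Y$ is the average of $N$ iid copies of a bounded random vector $Y$, then Cauchy–Schwarz and additivity of variance give
$$\mathbb E\|\bar Y-\mathbb EY\|\le\sqrt{\mathbb E\|Y\|^2/N}.\tag{8}$$
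We apply this to the two kinds of average in (7).

- For $G_N$, take $Y=\sum_tR_t\psi_t$. It has mean $\nabla_\theta\eta$ by Prop 1, and $\|Y\|\le CMT$. Hence $\mathbb E\|G_N-\nabla_\theta\eta\|\le CMT/\sqrt N$.
- For $Z_N(t,x)$, take $Y=\mathbf 1\{f(s_t)=x\}\psi_t$. It has mean $0$ because $\mathbb E[\psi_t\mid s_t]=0$, and $\|Y\|\le C\,\mathbf 1\{f(s_t)=x\}$. Hence $\mathbb E\|Z_N(t,x)\|\le C\sqrt{p_t(x)/N}$. The triangle inequality also gives $\mathbb E\|Z_N(t,x)\|\le\mathbb E\|Y\|\le Cp_t(x)$.

Taking expectations of the nonnegative terms in (7) proves (6). Each term of the double sum in (6) tends to $0$ and is at most $p_t(x)$, and $\sum_{t,x}p_t(x)=T$. By dominated convergence the sum tends to $0$. Markov's inequality now gives convergence in probability. $\square$

**Remark (Variable Duration):** A footnote in [4] says, without giving conditions, that the fixed duration can be relaxed. Episodes of length at most $T$ are covered above by padding with zero rewards and zero scores. For episodes that merely terminate almost surely, suppose that $|R_t|\le M$ for some constant $M$, that $\sum_{t\ge1}\mathbb E\|\psi_t\|<\infty$, and that the identities of Prop 1 hold. Then (7) holds with $t$ ranging over all positive integers, and each term on its right tends to $0$ in mean by the $L^1$ law of large numbers. The bounds $\mathbb E\|Z_N(t,x)\|\le\mathbb E[\mathbf 1\{f(s_t)=x\}\|\psi_t\|]$ are summable over $(t,x)$, so dominated convergence again gives consistency.

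## B Proof of Prop 1

This is the usual likelihood-ratio argument. Fix $\theta$, take expectations under $\pi_\theta$, and put
$$w_t(\theta')=\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)},\qquad W_k=w_1\cdots w_k.$$
Policies integrate to one, and $W_k(\theta')$ is the likelihood ratio of $(s_1,a_1,\dots,a_k,s_{k+1})$. Therefore
$$\mathbb E[w_t(\theta')\mid s_t]=1,\qquad \eta(\theta')=\sum_{k=1}^T\mathbb E[r_kW_k(\theta')].$$
On a ball of parameters around $\theta$ of radius at most $1$, condition (1) gives $w_t\le e^C$. The gradients of $w_t$ and $W_k$ are thus bounded there by $TCe^{TC}$, so we may differentiate under both expectations. At $\theta'=\theta$ these gradients are $\psi_t$ and $\sum_{t\le k}\psi_t$. We obtain $\mathbb E[\psi_t\mid s_t]=0$ and
$$\nabla_\theta\eta=\mathbb E\Big[\sum_{k=1}^T r_k\sum_{t=1}^k\psi_t\Big]=\mathbb E\Big[\sum_{t=1}^T R_t\psi_t\Big].\qquad\square$$
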